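\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\qed{\hfill\rule{.08in}{.08in}\par\medskip}
\newcommand{\pf}[1]{\par\medskip\noindent\textbf{#1:} }

\title{Exponential Convergence of the Generalized Discrete-Time Altafini Model without Connectivity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized discrete-time Altafini model is studied over an arbitrary sequence of directed gain graphs. The gains may come from any group of unitary matrices. Each self-arc is assumed to have identity gain and a weight bounded away from zero. Necessary and sufficient conditions are given for exponentially fast modulus consensus, for exponential convergence to zero, and for exponential convergence to an unspecified limit, all uniformly in the initial time. They rest on one integer, the balance index of the sequence, which is shown to count the singular values of the state transition matrix that fail to decay at a uniform exponential rate. An explicit rate is obtained when all positive weights are bounded away from zero. For $n$ agents with equal neighbor weights and gains in the cyclic group of order $m$, the worst-case time to halve the state is $m^2n^{(1+o(1))np}$ as $n\to\infty$, over sequences in which no union of $p$ consecutive graphs has a structurally balanced source component.
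\end{abstract}

\section{Introduction}

A basic question about a social network is how its pattern of influence shapes the opinions its members eventually hold. In the DeGroot model \cite{degroot}, each individual repeatedly averages the opinions that he or she hears. If the weights, including the self-weights, are bounded away from zero, consensus is reached at a uniform exponential rate exactly when the neighbor graphs are repeatedly jointly rooted \cite{moreau,cao}. With several roots, the opinions still collapse onto a subspace of low dimension, as F\"ugger and Nowak have recently shown \cite{fn}.

The Altafini model \cite{altafini} explains lasting disagreement by letting an individual reverse the opinion of an opponent before averaging. Over repeatedly jointly strongly connected graphs, the absolute values of the opinions reach a consensus, but rootedness is not enough for this \cite{modulus}. Under the same strong connectivity assumption, Liu, Chen, Ba\c{s}ar and Belabbas \cite{liu} used the lifting of \cite{lift} to characterize exponential convergence in terms of structural balance \cite{harary}. Other results cover fixed graphs of arbitrary topology \cite{du}, reciprocal interactions \cite{pmc,pc}, certain classes of time-varying rooted graphs \cite{xia}, and continuous-time switching among finitely many graphs that each recur within bounded time \cite{mmh}.

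More than two clusters can form when signs are replaced by elements of a larger group. Point groups on fixed graphs are treated in \cite{group}, and sufficient conditions for complex weights on time-varying graphs are given in \cite{acc}. The work closest to ours is that of Wang, Liu, Morse, Anderson and Fullmer \cite{wang}. They assume a finite cyclic group, equal neighbor weights and repeated joint strong connectivity, and prove that exponentially fast clustering is equivalent to repeated joint structural balance. They leave three problems open: general point groups, a criterion for exponential convergence to zero, and sequences that are not strongly connected.

This paper solves the three problems together, for convergence that is uniform in the initial time. We allow any group of unitary gains and any sequence of graphs, and we require a lower bound only on the self-weights. Theorems~\ref{thm:mod} and~\ref{thm:conv} characterize exponentially fast modulus consensus and exponential convergence in general. When all positive weights are at least $\beta$, Theorem~\ref{thm:rate} gives an explicit rate. Theorem~\ref{thm:sharp} shows that the resulting convergence time is optimal up to a polynomial factor, for $\beta\le1/n$ and under the other restrictions stated there. For the model of \cite{wang}, the worst-case time to approach zero is quadratic in the order $m$ of the group. The standard consensus estimate, applied to the lifted system with $mn$ vertices, is exponential in $m$.

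Lifting gives no finite system when the group is infinite, so we work with volumes. The qualitative results come from an averaging principle for matrix products that holds in every norm (Proposition~\ref{prop:avg}). It resembles the persistency of excitation criteria of Euclidean stability theory \cite{mn}. Volume contraction was used for ordinary averaging in \cite{fn}, and following the faces of a unit ball along a trajectory is an idea from \cite{lw,chj}. The rate bound combines the quadratic comparison function of \cite{tn,nl} with the determinant maximization of Kiefer and Wolfowitz \cite{kw}.

\section{Problem Formulation}

Consider $n\ge2$ agents with labels in $\mathbf n=\{1,\ldots,n\}$, and let $\mathcal G$ be a group of $d\times d$ unitary matrices. A \emph{gain graph} is a directed graph on $\mathbf n$, possibly with parallel arcs, in which each arc carries a unitary matrix called its \emph{gain}. At time $t=0,1,\ldots$, agent $i$ listens to a set $\mathcal N_i(t)$ of neighbors that includes itself. The neighbor graph $\mathbb N(t)$ has an arc $(j,i)$ with gain $g_{ij}(t)\in\mathcal G$ for each $j\in\mathcal N_i(t)$. The state $x_i(t)\in\mathbb C^d$ evolves by
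\begin{equation}\label{eq:agent}
x_i(t+1)=\sum_{j\in\mathcal N_i(t)}a_{ij}(t)g_{ij}(t)x_j(t),
\end{equation}
where the weights $a_{ij}(t)$ are positive and sum to one over $j$. For $j\notin\mathcal N_i(t)$, put $a_{ij}(t)=0$ and $g_{ij}(t)=I$. Throughout the paper we assume that, for some $\beta\in(0,1)$,
\begin{equation}\label{eq:standing}
g_{ii}(t)=I,\qquad a_{ii}(t)\ge\beta\qquad\text{for all }i,t.
\end{equation}
The weights are \emph{uniformly positive} if $a_{ij}(t)\ge\beta$ on every arc. This is assumed only where stated.

The model of \cite{wang}, which we call the \emph{cyclic model}, has $d=1$, gains in the group of $m$th roots of unity with $m\ge2$, and $a_{ij}(t)=1/|\mathcal N_i(t)|$. Its weights are uniformly positive with $\beta=1/n$.

Stacking the states in $\mathbb C^N$, $N=nd$, gives
\begin{equation}\label{eq:sys}
x(t+1)=G(t)x(t).
\end{equation}
Let $\Phi(t,s)=G(t-1)\cdots G(s)$. We write $|\cdot|$ for the Euclidean norm and $\|x\|=\max_i|x_i|$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and $w_k=\sigma_1\cdots\sigma_k$.

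A function of $(t,s)$ \emph{decays exponentially} if it is at most $C\lambda^{t-s}$ for all $t\ge s\ge0$, for some constants $C$ and $\lambda\in(0,1)$. System~\eqref{eq:sys} \emph{converges exponentially fast} if there are such constants for which every solution, from every initial time $s$, has a limit $y$ with
\[
\|x(t)-y\|\le C\lambda^{t-s}\|x(s)\|.
\]
It \emph{reaches modulus consensus exponentially fast} if, in the same sense, every solution has a number $\rho$ with
\[
\big||x_i(t)|-\rho\big|\le C\lambda^{t-s}\|x(s)\|,\qquad i\in\mathbf n.
\]

Without uniformity in $s$, the graphs would not determine these properties even for uniformly positive weights. For example, let two agents listen to each other only at the times $2^h$, both with gain $(-1)^h$. With self-weights $1/2$, every solution vanishes in finite time. With self-weights $3/4$, no nonzero solution decays faster than a multiple of $1/t$.

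Our aim is to decide when these two properties hold, and at what rate, with no prior assumption on connectivity.

\section{Main Results}

We first define the balance index and then state the theorems.

A nonempty vertex set $U$ of a gain graph $\mathbb G$ is \emph{closed} if no arc enters it from outside. A \emph{source component} is a closed strongly connected component. Every vertex is reachable from a source component, and $\mathbb G$ is \emph{rooted} if it has only one. A vector $(y_i)_{i\in U}$ is \emph{consistent} on a closed set $U$ if $y_i=gy_j$ for every arc $(j,i)$ in $U$, where $g$ is the gain of the arc.

The \emph{balance index} $\nu(\mathbb G)$ is the dimension of the space of consistent vectors on the union of the source components. Each source component contributes at most $d$. For $d=1$, it contributes one exactly when all its cycles have gain $1$, that is, when it is \emph{structurally balanced} \cite{group,wang}. So for scalar gains, $\nu(\mathbb G)$ is the number of structurally balanced source components.

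The index can be computed from the following version of a familiar fact about Laplacians; compare \cite{du,group}.

\begin{lemma}\label{lem:ker}
Give each arc $e$ of $\mathbb G$ a weight $a_e>0$, let $g_e$ be its gain, and define $(Ly)_i=\sum_{e=(j,i)}a_e(y_i-g_ey_j)$. Then $\dim\ker L=\nu(\mathbb G)$.
\end{lemma}

Let $\mathbb H(s,p)$ be the union of $\mathbb N(s),\ldots,\mathbb N(s+p-1)$, with every arc keeping its gain. Suppose that along some sequence $s\to\infty$,
\[
a_{ij}(s+\tau)\to\bar a_{ij}(\tau),\qquad g_{ij}(s+\tau)\to\bar g_{ij}(\tau)
\]
for all $i,j$ and $0\le\tau<p$. The corresponding \emph{limit graph of length $p$} has an arc $(j,i)$ with gain $\bar g_{ij}(\tau)$ whenever $\bar a_{ij}(\tau)>0$. The \emph{balance index of the sequence} is
\[
\nu=\min_{p\ge1}\ \max\{\nu(\mathbb L):\mathbb L\text{ a limit graph of length }p\}.
\]
The sequence is \emph{repeatedly jointly rooted} if, for some $p$, all limit graphs of length $p$ are rooted. For uniformly positive weights this is the usual notion.

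Two subspaces of $\mathbb C^N$ describe the possible limits. The space $\mathcal K$ consists of the vectors $y$ for which $G(t)y-y$ tends to zero exponentially in $t$. The space $\mathcal B$ of \emph{clustering vectors} consists of those for which
\[
\sum_{i,j}a_{ij}(t)|y_i-g_{ij}(t)y_j|^2
\]
tends to zero exponentially in $t$. By convexity, $\mathcal B\subset\mathcal K$.

For uniformly positive weights, $\nu$ and $\mathcal B$ depend only on the gain graphs. If $\mathcal G$ is also finite, no limits are needed: the limit graphs are the unions $\mathbb H(s,p)$ that occur infinitely often, and $\mathcal B$ consists of the vectors consistent on $\mathbb N(t)$ for all large $t$.

\begin{theorem}\label{thm:mod}
Assume \eqref{eq:standing}. System~\eqref{eq:sys} reaches modulus consensus exponentially fast if and only if either
\begin{enumerate}
\item[(a)] $\nu=0$, or
\item[(b)] the sequence is repeatedly jointly rooted and $\dim\mathcal B=\nu>0$.
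\end{enumerate}
In both cases the system converges exponentially fast. In case (a) the limit is zero. In case (b) it lies in $\mathcal B$ and, for every sufficiently large initial time, is nonzero for almost all initial states.
\end{theorem}

The restriction to large initial times is needed because a finite product of gain matrices can vanish, as in the example above.

\begin{theorem}\label{thm:conv}
Assume \eqref{eq:standing}.
\begin{enumerate}
\item[(a)] For $1\le k\le N$, $\sigma_k(\Phi(t,s))$ decays exponentially if and only if $k>\nu$. In particular, the system converges to zero exponentially fast if and only if $\nu=0$.
\item[(b)] Always $\dim\mathcal K\le\nu$, and the system converges exponentially fast if and only if $\dim\mathcal K=\nu$. In that case all limits lie in $\mathcal K$, and every vector of $\mathcal K$ is a limit from every sufficiently large initial time.
\end{enumerate}
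\end{theorem}

To obtain a rate, we measure imbalance by a variant of the frustration in \cite{bss}. For $1\le k\le N$, define
\[
\phi_k(\mathbb G)=\min_{U,Y}\ \max_{y\in Y,\,\|y\|=1}\ \max_{e=(j,i)\text{ in }U}|y_i-g_ey_j|,
\]
where $U$ ranges over closed sets and $Y$ over $k$-dimensional spaces of vectors $(y_i)_{i\in U}$. A consistent vector on $U$ is determined by its values on the source components in $U$. Hence $\phi_k(\mathbb G)>0$ exactly when $k>\nu(\mathbb G)$.

\begin{theorem}\label{thm:rate}
Assume \eqref{eq:standing} and uniformly positive weights. Suppose that $\phi_k(\mathbb H(s,p))\ge\phi$ for all $s$, where $0<\phi\le1$. Put
\[
\ell=\lceil k/d\rceil,\qquad \gamma=\frac{\phi^2\beta^{(n-\ell)p+1}}{8knp}.
\]
Then, for all $t\ge s\ge0$,
\[
w_k(\Phi(t,s))^2\le n^k(1+\gamma)^{-\lfloor(t-s)/(np)\rfloor}.
\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\ell=\lceil k/d\rceil\le n-2$, $p\ge1$, $0<\beta\le1/n$ and $0<\phi\le1/3$. There is a periodic system with unitary gains that satisfies the hypotheses of Theorem~\ref{thm:rate} and has
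\[
\sigma_k(\Phi(t,0))\ge\frac1{2\sqrt n}\quad\text{for}\quad t\le\frac{1}{1344\,\phi^2\beta^{(n-\ell)p+1}}.
\]
\end{theorem}

Since $\sigma_k^k\le w_k$, Theorem~\ref{thm:rate} forces $\sigma_k$ below $1/(2\sqrt n)$ within a time only $O(k^2n^2p^2\log n)$ times larger. Thus the exponents of both $\phi$ and $\beta$ are exact.

\begin{corollary}\label{cor:cyc}
Consider the cyclic model over an arbitrary sequence of neighbor graphs.
\begin{enumerate}
\item[(a)] Let $b\in\mathcal G^n$. The system converges exponentially fast to multiples of $b$, not all zero, if and only if the sequence is repeatedly jointly rooted and $b$ is consistent on $\mathbb N(t)$ for all large $t$.
\item[(b)] The system converges to zero exponentially fast if and only if, for some $p$, no $\mathbb H(s,p)$ has a structurally balanced source component.
\item[(c)] Let $T(n,m,p)$ be the least $T$ such that $\|x(s+T)\|\le\frac12\|x(s)\|$ for all $s$, all $x(s)$, and all sequences satisfying the condition in (b) with this $p$. Then
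\[
T(n,m,p)=m^2n^{(1+o(1))np}
\]
as $n\to\infty$, uniformly in $m\ge2$ and $p\ge1$.
\end{enumerate}
\end{corollary}

The consistency condition in (a) is what \cite{wang} calls repeated joint structural $m$-balance with respect to $b$. So (a) replaces the connectivity hypothesis of \cite[Theorem 1]{wang} by a weaker condition that is also necessary. Part (b) shows that the asymptotic convergence in \cite[Theorem 2]{wang} is exponential, and gives the exact condition for it.

\section{Analysis}

We begin with Lemma~\ref{lem:ker}. We then establish an averaging principle, a Lyapunov inequality and a slowly converging example, and derive the theorems from them. The constants $C$ and $\lambda\in(0,1)$ may change from line to line, but never depend on the times or on the solution.

\pf{Proof of Lemma~\ref{lem:ker}}
Suppose that $(Ly)_i=0$ and that $|y_j|\le|y_i|$ for every arc $(j,i)$. Then $y_i$ is a convex combination, with positive coefficients, of the vectors $g_ey_j$. Strict convexity of the Euclidean ball forces all of them to equal $y_i$.

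Let $S$ be the union of the source components and $R=\mathbf n\setminus S$. The rows of $Ly=0$ indexed by $S$ involve only $y_S$, and they hold if $y_S$ is consistent. Conversely, suppose that they hold. In each source component, apply the observation at a vertex of largest modulus and follow arcs backwards. This shows that $y_S$ is consistent.

It remains to show that each such $y_S$ has a unique extension to $\ker L$, which is true if the block $L_{RR}$ is nonsingular. Suppose that $y\ne0$, $y_S=0$ and $(Ly)_R=0$. Following arcs backwards from a vertex of largest modulus, we reach $S$ with the same modulus. This is a contradiction. \qed

Until the end of the proof of Proposition~\ref{prop:avg}, $\|\cdot\|$ may be \emph{any} norm on $\mathbb C^N$. Call a matrix \emph{lazy} if it equals $\beta I+(1-\beta)H$, where $\|H\|\le1$ in the induced norm. The lazy matrices form a compact set. For a \emph{word} $W=(G_1,\ldots,G_p)$ of lazy matrices, put
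\[
P_W=G_p\cdots G_1,\qquad L_W=\sum_{\tau=1}^p(I-G_\tau).
\]
For $x\ne0$, let $J(x)$ be the set of linear functionals $f$ of dual norm at most one with $f(x)=\|x\|$. It is nonempty, compact and convex, and has real dimension less than $2N$.

\begin{lemma}\label{lem:iso}
If $L_Wx=0$, then $\|P_Wx\|=\|x\|$.
\end{lemma}

\pf{Proof}
Let $x\ne0$ and $f\in J(x)$. The numbers $f(G_\tau x)$ have modulus at most $\|x\|$ and average $\|x\|$, so they all equal $\|x\|$. Thus each map $f\mapsto f\circ G_\tau$ sends $J(x)$ into itself. It follows that $f(P_Wx)=\|x\|$, and so $\|P_Wx\|\ge\|x\|$. The reverse inequality is clear. \qed

The next lemma is a converse for long words.

\begin{lemma}\label{lem:face}
Let $W$ be the concatenation of $2Nk$ words. If $P_W$ preserves the norm of every vector in a $k$-dimensional subspace $Y$, then $\dim\ker L_{W'}\ge k$ for one of these words $W'$.
\end{lemma}

\pf{Proof}
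The restriction of the norm to $Y$ is convex, so it is real differentiable on a dense set of nonzero points $v\in Y$. At such a point, all $f\in J(v)$ have the same restriction $f_v$ to $Y$, because the real part of the restriction must be the derivative. These functionals $f_v$ span the dual of $Y$. Otherwise they would all vanish at some nonzero $y\in Y$, and for $v$ close to $y$ we would get
\[
\|v\|=f_v(v-y)\le\|v-y\|<\|v\|.
\]
Choose $v_1,\ldots,v_k$ with $f_{v_1},\ldots,f_{v_k}$ linearly independent.

Next, suppose that $G=\beta I+(1-\beta)H$ is lazy and $\|Gx\|=\|x\|>0$. For $f\in J(Gx)$ we have $f\circ G\in J(x)$. Also $\|x\|=\beta f(x)+(1-\beta)f(Hx)$, which forces $f(x)=\|x\|$. Hence
\[
J(Gx)=J(x)\cap\{f:f(Gx)=\|x\|\}.
\]
This is an intersection with an affine subspace. So either $J(Gx)=J(x)$, or $J(Gx)$ has smaller dimension than $J(x)$.

Apply the matrices of $W$ in turn to $v_h$. The norm stays constant, so the sets $J$ along this trajectory are nested and change fewer than $2N$ times. There is therefore a word $W'$ during which none of the $k$ trajectories changes its set. Call these sets $J_h\subset J(v_h)$.

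Each $J_h$ is invariant under $f\mapsto f\circ G$ for every $G$ in $W'$, and by convexity under the average of these maps. By Brouwer's theorem, the average has a fixed point $f_h\in J_h$, which means that $f_h\circ L_{W'}=0$. The functionals $f_1,\ldots,f_k$ are independent, since their restrictions to $Y$ are. \qed

A \emph{limit word} of length $p$ is a limit point of $(G(s),\ldots,G(s+p-1))$ as $s\to\infty$.

\begin{proposition}\label{prop:avg}
Let $G(0),G(1),\ldots$ be lazy with respect to some norm on $\mathbb C^N$, and let $1\le k\le N$. The following are equivalent.
\begin{enumerate}
\item[(i)] $w_k(\Phi(t,s))$ decays exponentially.
\item[(ii)] $\sigma_k(\Phi(t,s))$ decays exponentially.
\item[(iii)] For some $p$, every limit word $W$ of length $p$ has $\dim\ker L_W<k$.
\end{enumerate}
\end{proposition}

\pf{Proof}
Statement (i) implies (ii) because $\sigma_k^k\le w_k$.

Assume (ii). Every limit word of length $p$ has $\sigma_k(P_W)\le C\lambda^p$. If $\dim\ker L_W\ge k$, Lemma~\ref{lem:iso} bounds $\sigma_k(P_W)$ below by a positive constant that depends only on the norm. This is impossible for large $p$, so (iii) holds.

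Assume (iii). For an $N\times k$ matrix $X$, define
\[
D(X)=\frac{\operatorname{vol}\{v\in\mathbb C^k:|v|\le1\}}{\operatorname{vol}\{v\in\mathbb C^k:\|Xv\|\le1\}},
\]
with $D(X)=0$ if $X$ has rank less than $k$. By equivalence of norms, $D(X)$ lies between two positive constant multiples of $\det X^*X$. The function $D$ is continuous, and $D(XR)=|\det R|^2D(X)$ for $k\times k$ matrices $R$.

If $\|P\|\le1$, then $D(PX)\le D(X)$. For $X$ of rank $k$, this inequality is strict unless $P$ preserves the norm on the range of $X$. Indeed, if it does not, then $\|PXv\|<1<\|Xv\|$ on a nonempty open set of vectors $v$.

Let $T=2Nkp$. A limit word of length $T$ is a concatenation of $2Nk$ limit words of length $p$. By Lemma~\ref{lem:face}, the continuous function
\[
W\mapsto\max_{X^*X=I}D(P_WX)/D(X)
\]
is less than one at every limit word of length $T$. By compactness, there are $q<1$ and $s_0$ such that $D(\Phi(s+T,s)X)\le qD(X)$ whenever $s\ge s_0$ and $X^*X=I$. The scaling rule extends this to all $X$. Since $D$ never increases along solutions, iteration gives $D(\Phi(t,s)X)\le C\lambda^{t-s}D(X)$. Now (i) follows from
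\begin{equation}\label{eq:wk}
w_k(P)^2=\max_{X^*X=I}\det(X^*P^*PX).
\end{equation}
\qed

We return to system~\eqref{eq:sys} and the norm $\|x\|=\max_i|x_i|$. By \eqref{eq:standing}, the matrix $(G(t)-\beta I)/(1-\beta)$ again has unitary gains and nonnegative weights summing to one. Hence $G(t)$ is lazy.

For a solution $x$, define the \emph{defects}
\[
e_{ij}(t)=x_i(t+1)-g_{ij}(t)x_j(t).
\]
In particular, $e_{ii}(t)=x_i(t+1)-x_i(t)$. Expanding squares and using \eqref{eq:agent} gives
\begin{equation}\label{eq:var}
\sum_ja_{ij}(t)|e_{ij}(t)|^2=\sum_ja_{ij}(t)|x_j(t)|^2-|x_i(t+1)|^2.
\end{equation}

The compactness argument above gives no rate. To obtain one, we replace $D$ by another function. For an $N\times k$ matrix $X$ with $d\times k$ blocks $X_1,\ldots,X_n$, let
\[
V(X)=\max_\pi\ \det\sum_i\pi_iX_i^*X_i,
\]
where $\pi$ ranges over probability vectors. Then
\begin{equation}\label{eq:V}
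n^{-k}\det X^*X\le V(X)\le\det X^*X.
\end{equation}

\begin{proposition}\label{prop:lyap}
Under the hypotheses of Theorem~\ref{thm:rate}, let $X(t)=\Phi(t,s)X(s)$. Then $V(X(t))$ is nonincreasing, and
\[
V(X(t-np))\ge(1+\gamma)V(X(t)),\qquad t\ge s+np.
\]
\end{proposition}

\pf{Proof}
Fix $t$ and let $\pi(t)$ attain $V(X(t))$. For $s\le\tau<t$, define probability vectors by $\pi_j(\tau)=\sum_i\pi_i(\tau+1)a_{ij}(\tau)$. Put
\[
M(\tau)=\sum_i\pi_i(\tau)X_i(\tau)^*X_i(\tau).
\]
For the solution $x(\tau)=X(\tau)v$, identity~\eqref{eq:var} gives
\begin{multline}\label{eq:dec}
v^*\big(M(\tau)-M(\tau+1)\big)v\\
=\sum_{i,j}\pi_i(\tau+1)a_{ij}(\tau)|e_{ij}(\tau)|^2.
\end{multline}
Thus $M(\tau)\succeq M(t)$, and $V(X(\tau))\ge\det M(\tau)\ge V(X(t))$.

Now let $t\ge s+np$. We may assume that $V(X(t))>0$. After multiplying $X(\cdot)$ on the right by a fixed invertible matrix, we may also assume that $M(t)=I$. It suffices to find one unit vector $v$ for which the right sides of \eqref{eq:dec}, summed over $t-np\le\tau<t$, total at least $\gamma$. For then $M(t-np)\succeq I$ has an eigenvalue at least $1+\gamma$, and so has determinant at least $1+\gamma$.

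\emph{Step 1: agents with large $\pi_i(t)$ detect every solution.}
By maximality, the derivative of $\det((1-\epsilon)I+\epsilon X_i(t)^*X_i(t))$ at $\epsilon=0$ is nonpositive. That is, $\operatorname{tr}X_i(t)^*X_i(t)\le k$ for every $i$. Let
\[
\eta=\frac1{2kn},\qquad U(t)=\{i:\pi_i(t)\ge\eta\}.
\]
For a unit vector $v$, the agents outside $U(t)$ contribute at most $n\eta k=1/2$ to $v^*M(t)v=1$. So $|X_i(t)v|^2\ge1/2$ for some $i\in U(t)$.

Define $U(\tau)=\bigcup_{i\in U(\tau+1)}\mathcal N_i(\tau)$ for $\tau<t$. These sets can only grow as $\tau$ decreases. By \eqref{eq:agent},
\begin{equation}\label{eq:detect}
\max_{i\in U(\tau)}|X_i(\tau)v|^2\ge\tfrac12\qquad\text{for }|v|=1,\ \tau\le t.
\end{equation}
Hence the map $v\mapsto(X_i(\tau)v)_{i\in U(\tau)}$ is injective, and $|U(\tau)|\ge\ell$.

\emph{Step 2: lower bounds on the coefficients in \eqref{eq:dec}.}
Let $u$ be the last time in $[t-p,t)$ at which an agent of $U(t)$ has a neighbor other than itself. Such a time exists. Otherwise $U(t)$ would be closed in $\mathbb H(t-p,p)$ and would carry only self-arcs, giving $\phi_k(\mathbb H(t-p,p))=0$.

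We have $U(u+1)=U(t)$, and $\pi_i(u+1)\ge\eta$ on this set. By backward induction,
\begin{equation}\label{eq:flow}
\pi_j(\tau)\ge\pi_i(\tau+1)a_{ij}(\tau)\ge\eta\beta^{u+1-\tau}
\end{equation}
whenever $\tau\le u$, $i\in U(\tau+1)$ and $j\in\mathcal N_i(\tau)$.

\emph{Step 3: the case $|U(u)|=\ell$.}
Here $U(u)=U(u+1)$, so $\mathbb N(u)$ has an arc $(j,i)$ with $j\ne i$ and both ends in this set. Since $(\ell-1)d<k$, there is a unit vector $v$ for which $x(u)$ vanishes on $U(u)\setminus\{j\}$. By \eqref{eq:detect}, $|x_j(u)|^2\ge1/2$. As $e_{ii}(u)-e_{ij}(u)=g_{ij}(u)x_j(u)$, it follows that
\[
|e_{ii}(u)|^2+|e_{ij}(u)|^2\ge1/4.
\]
By \eqref{eq:flow}, these two defects contribute at least $\eta\beta/4\ge\gamma$.

\emph{Step 4: the case $|U(u)|>\ell$.}
As $\tau$ decreases from $u$ to $u-(n-\ell)p\ge t-np$, the set $U(\tau)$ grows at most $n-\ell-1$ times. So it equals a fixed set $U$ throughout some interval $[s',s'+p]$ in this range. Then $U$ is closed in $\mathbb H(s',p)$.

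The vectors $(X_i(s')v)_{i\in U}$ form a $k$-dimensional space. By the definition of $\phi_k$ and \eqref{eq:detect}, there are a unit vector $v$, a time $\tau\in[s',s'+p)$ and an arc $(j,i)$ of $\mathbb N(\tau)$ in $U$, with gain $g$, such that
\[
|x_i(s')-gx_j(s')|^2\ge\phi^2/2.
\]
Necessarily $j\ne i$. Moreover,
\begin{multline*}
x_i(s')-gx_j(s')\\
=e_{ij}(\tau)-\sum_{r=s'}^{\tau}e_{ii}(r)+g\sum_{r=s'}^{\tau-1}e_{jj}(r).
\end{multline*}
The right side has at most $2p$ terms, each a different defect. By the Cauchy--Schwarz inequality, their squared norms sum to at least $\phi^2/(4p)$. By \eqref{eq:flow}, each has coefficient at least $\eta\beta^{(n-\ell)p+1}$ in \eqref{eq:dec}. Their total contribution is therefore at least $\gamma$. \qed

The lower bounds use the following network. It has \emph{core agents} $1,\ldots,c$ and \emph{chain agents} $c+1,\ldots,c+h$, where $h\ge2$. At every time, each agent listens to itself and to all core agents. At times divisible by $p$, in addition,
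\begin{itemize}
\item each core agent listens to $c+1$;
\item agent $c+r$ listens to $c+r+1$, for $1\le r<h$;
\item agent $c+h$ listens to $c+1$, with gain $e^{\iota\theta}I$, where $\iota=\sqrt{-1}$.
\end{itemize}
All other gains are $I$. Every union of $p$ consecutive graphs is strongly connected. We analyze the network through the standard interpretation of such products as characteristic functions of Markov chain sums; see \cite{ds}.

\begin{proposition}\label{prop:slow}
In this network, suppose that every weight placed on a chain agent, including its self-weight, is at most $\alpha<1$. Suppose also that every agent places weight at least $\kappa>0$ on agent $1$. If $x_i(0)=\xi$ for all $i$, then
\[
|x_1(t)|\ge\Big(1-\frac{\theta^2}2\Big(1+\frac2\kappa\Big)\epsilon t\Big)|\xi|,
\]
where $\epsilon=\alpha(\alpha^{-p}-1)^{-h}$.
\end{proposition}

\pf{Proof}
Run a Markov chain backwards in time from $Z_t=1$, with $\Pr(Z_\tau=j\mid Z_{\tau+1}=i)=a_{ij}(\tau)$. Let $\chi_\tau$ be the indicator of the event $\{Z_{\tau+1}=c+h,\ Z_\tau=c+1\}$, and let $\Sigma=\sum_{\tau<t}\chi_\tau$. Iterating \eqref{eq:agent} gives $x_1(t)=\mathrm E[e^{\iota\theta\Sigma}]\xi$. Also,
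\[
|\mathrm E[e^{\iota\theta\Sigma}]|\ge\mathrm E\cos\big(\theta(\Sigma-\mathrm E\Sigma)\big)\ge1-\tfrac12\theta^2\operatorname{Var}\Sigma.
\]
It remains to bound the variance.

For multiples $\tau<t$ of $p$, put $q_r(\tau)=\Pr(Z_{\tau+1}=c+r)$, $1\le r\le h$. These numbers vanish at the largest such $\tau$. A chain agent can be entered from another agent only at a multiple of $p$. Hence $q_1(\tau-p)\le\alpha^p$ and
\[
q_r(\tau-p)\le\alpha^p\big(q_r(\tau)+q_{r-1}(\tau)\big),\qquad r\ge2.
\]
Induction gives $q_r(\tau)\le(\alpha^{-p}-1)^{-r}$. Therefore $\mathrm E\chi_\tau\le\epsilon$ for every $\tau$.

Every step leads to agent $1$ with probability at least $\kappa$, so it contracts total variation distance by the factor $1-\kappa$. Comparing the chain conditioned on $\chi_\tau=1$ with the unconditioned chain gives
\[
\operatorname{Cov}(\chi_\tau,\chi_{\tau'})\le\epsilon(1-\kappa)^{\tau-\tau'-1},\qquad\tau'<\tau.
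\]
Summing yields $\operatorname{Var}\Sigma\le(1+2/\kappa)\epsilon t$. \qed

We can now prove the main results. Theorem~\ref{thm:conv} comes first, since Theorem~\ref{thm:mod} depends on it.

\pf{Proof of Theorem~\ref{thm:conv}}
By passing to a subsequence, every limit word $W$ arises from limiting weights and gains. Conversely, limiting weights and gains define a limit word. The matrix $L_W$ is the Laplacian of Lemma~\ref{lem:ker} for the corresponding limit graph $\mathbb L$, so $\dim\ker L_W=\nu(\mathbb L)$. Part (a) now follows from Proposition~\ref{prop:avg}.

For part (b), let $r=\dim\mathcal K$. Every matrix in a limit word fixes each vector of $\mathcal K$, so $r\le\nu$. By considering a basis, $\|G(\tau)y-y\|\le C\lambda^\tau\|y\|$ for all $y\in\mathcal K$. Since
\[
\Phi(t,u)y-y=\sum_{\tau=u}^{t-1}\Phi(t,\tau+1)(G(\tau)y-y),
\]
we obtain
\begin{equation}\label{eq:almost}
\|\Phi(t,u)y-y\|\le C\lambda^u\|y\|,\qquad y\in\mathcal K,\ t\ge u.
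\end{equation}

(Sufficiency) Suppose that $r=\nu$. We claim that the Euclidean distance from any solution to $\mathcal K$ satisfies
\begin{equation}\label{eq:dist}
\operatorname{dist}(x(t),\mathcal K)\le C\lambda^{t-s}\|x(s)\|.
\end{equation}
This is trivial if $r=N$. Otherwise, let $y^1,\ldots,y^r$ be an orthonormal basis of $\mathcal K$. The distance equals $|y^1\wedge\cdots\wedge y^r\wedge x(t)|$. Let $u=\lceil(s+t)/2\rceil$. By \eqref{eq:almost}, replacing each $y^h$ by $\Phi(t,u)y^h$ changes this exterior product by at most $C\lambda^u\|x(s)\|$. Since $x(t)=\Phi(t,u)x(u)$, the new product has norm at most $w_{r+1}(\Phi(t,u))|x(u)|$. As $r+1>\nu$, Proposition~\ref{prop:avg} gives \eqref{eq:dist}.

Decompose $x(t)$ along $\mathcal K$ and $\mathcal K^\perp$, and apply $G(t)-I$. This gives
\[
\|x(t+1)-x(t)\|\le2\operatorname{dist}(x(t),\mathcal K)+C\lambda^t\|x(s)\|.
\]
Summing these bounds proves exponentially fast convergence.

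(Necessity) Suppose that the system converges exponentially fast. The limit $y$ of a solution satisfies
\[
G(t)y-y=G(t)(y-x(t))+x(t+1)-y,
\]
so $y\in\mathcal K$. Thus $\Phi(t,s)$ is within $C\lambda^{t-s}$ of the matrix $\Phi(\infty,s)$, which has rank at most $r$. If $r<N$, then $\sigma_{r+1}(\Phi(t,s))$ decays exponentially, and part (a) gives $\nu\le r$. If $r=N$, that inequality is automatic.

Finally, $\Phi(\infty,s)$ maps $\mathcal K$ into itself. By \eqref{eq:almost}, it is within $C\lambda^s$ of the identity there, so it maps $\mathcal K$ onto itself for large $s$. \qed

The argument also shows how Theorem~\ref{thm:rate} controls the approach to a limit. Suppose that every $G(t)$ fixes each vector of $\mathcal K$, and that $r=\nu<N$. Then we may take $u=s$ with no error term. A solution with limit $y$ satisfies
\[
\|x(t)-y\|\le2\operatorname{dist}(x(t),\mathcal K)\le2w_{r+1}(\Phi(t,s))|x(s)|.
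\]

\pf{Proof of Theorem~\ref{thm:mod}}
By definition, every vector of $\mathcal B$ is consistent on every limit graph.

(Sufficiency) In case (a), Theorem~\ref{thm:conv} gives exponentially fast convergence to zero. In case (b), the relations $\mathcal B\subset\mathcal K$ and $\dim\mathcal K\le\nu$ give $\mathcal B=\mathcal K$. By Theorem~\ref{thm:conv}, the system converges exponentially fast to vectors of $\mathcal B$. Such a vector is consistent on a rooted graph, so its $n$ blocks have equal moduli. For large $s$, the range of $\Phi(\infty,s)$ is $\mathcal B\ne\{0\}$. The initial states with zero limit therefore form a proper subspace.

(Necessity) Suppose that modulus consensus is reached exponentially fast. The right side of \eqref{eq:var} is then at most $C\lambda^{t-s}\|x(s)\|^2$. The term $j=i$ on the left gives
\[
\beta|x_i(t+1)-x_i(t)|^2\le C\lambda^{t-s}\|x(s)\|^2,
\]
so the system converges exponentially fast. Replacing $x(t)$ and $x(t+1)$ by their limit on the left of \eqref{eq:var} shows that this limit belongs to $\mathcal B$. By Theorem~\ref{thm:conv}, $\mathcal B=\mathcal K$ has dimension $\nu$. Each of its vectors is a limit, and so has blocks of equal modulus.

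Suppose that $\nu>0$. Let $p$ attain the minimum defining $\nu$, and let $\mathbb L$ be a limit graph of length $p$. A nonzero vector of $\mathcal B$ has no zero block, so restriction to any source component of $\mathbb L$ is injective on $\mathcal B$. Each source component therefore contributes at least $\nu$ to $\nu(\mathbb L)\le\nu$. Hence there is only one, and (b) holds. \qed

\pf{Proof of Theorem~\ref{thm:rate}}
Take $X(s)^*X(s)=I$. By Proposition~\ref{prop:lyap} and \eqref{eq:V},
\[
\det X(t)^*X(t)\le n^k(1+\gamma)^{-\lfloor(t-s)/(np)\rfloor}.
\]
Now apply \eqref{eq:wk}. \qed

\pf{Proof of Theorem~\ref{thm:sharp}}
Use the network of Proposition~\ref{prop:slow} with $c=1$, $h=n-\ell$ and $\theta=8\phi<\pi$. Each of its agents places weight $\beta$ on each chain agent it listens to, and the remaining weight on agent $1$. The remainder is at least $1-2\beta\ge1/3\ge\beta$. Add $\ell-1$ isolated agents, for a total of $n$.

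We first check the hypothesis on $\phi_k$. A closed set carrying a $k$-dimensional space $Y$ has at least $\ell$ vertices, so it contains all the non-isolated agents. Since $(\ell-1)d<k$, some $y\in Y$ with $\|y\|=1$ vanishes on the isolated ones. Let $\delta$ be the largest value of $|y_i-g_ey_j|$ over the arcs in this set.

Every chain value is within $\delta$ of $y_1$, so $1\le|y_1|+\delta$. The arc with gain $e^{\iota\theta}I$ gives $|1-e^{\iota\theta}||y_1|\le3\delta$. Hence
\[
5\delta\ge|1-e^{\iota\theta}|\ge2\theta/\pi\ge5\phi,
\]
which proves that $\phi_k(\mathbb H(s,p))\ge\phi$.

Apply Proposition~\ref{prop:slow} with $\alpha=\beta$ and $\kappa=1/3$. Here
\[
\epsilon\le\beta^{hp+1}(1-1/n)^{-(n-1)}\le3\beta^{hp+1}.
\]
In the stated range of $t$, it follows that
\[
|x_1(t)|\ge(1-672\phi^2\beta^{hp+1}t)|\xi|\ge|\xi|/2.
\]
The initial states that are constant on the non-isolated agents form a space of dimension $\ell d\ge k$. On this space, $|x(t)|\ge|x(0)|/(2\sqrt n)$. This gives the bound on $\sigma_k$. \qed

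\pf{Proof of Corollary~\ref{cor:cyc}}
(a) For $d=1$, a repeatedly jointly rooted sequence has $\nu\le1$. If also $b\in\mathcal B$, then $\dim\mathcal B=\nu=1$, and Theorem~\ref{thm:mod} applies. Conversely, the stated convergence is an exponentially fast modulus consensus with a nonzero limit. So case (b) of that theorem holds, and $b\in\mathcal B$.

(b) By Theorem~\ref{thm:conv}, the system converges to zero exponentially fast if and only if there are $p$ and $q$ with $\nu(\mathbb H(s,p))=0$ for all $s\ge q$. In that case every $\mathbb H(s,p+q)$ contains one of these graphs. A balanced source component of the larger graph would contain a balanced source component of the smaller one. We may therefore take $q=0$ after increasing $p$.

(c) We first show that $\phi_1(\mathbb H(s,p))\ge1/(mn)$. Let $\|y\|=1$ on a closed set, and define $\delta$ as in the preceding proof. A vertex with $|y_i|=1$ is reachable from a source component, which contains a cycle with gain $g\ne1$. For a vertex $j$ on this cycle,
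\[
|1-g||y_j|\le n\delta,\qquad 1\le|y_j|+n\delta.
\]
Since $|1-g|\ge4/m$, we get $1\le(m/4+1)n\delta\le mn\delta$. Theorem~\ref{thm:rate}, with $k=1$ and $\beta=1/n$, now gives
\[
T(n,m,p)=O\big(m^2p^2n^{(n-1)p+5}\log n\big).
\]

For the lower bound, let $n$ be large and use the network of Proposition~\ref{prop:slow} with equal neighbor weights, $c=\lceil n/\log n\rceil$, $h=n-c$ and $\theta=2\pi/m$. Each $\mathbb H(s,p)$ is strongly connected and structurally unbalanced. We may take $\alpha=1/(c+1)$ and $\kappa=1/n$, so that $\epsilon\le c^{-ph}$. Therefore
\[
T(n,m,p)\ge\frac{m^2c^{p(n-c)}}{4\pi^2(2n+1)}.
\]
Both bounds have the form $m^2n^{(1+o(1))np}$, uniformly in $m$ and $p$. \qed

\section{Conclusion}

For unitary gains, with identity self-gains and self-weights bounded away from zero, the balance index determines which singular values of the state transition matrix decay at a uniform exponential rate. This yields necessary and sufficient conditions for uniformly exponential modulus consensus and convergence over arbitrary graph sequences. For uniformly positive weights, the worst-case convergence time has been determined up to a polynomial factor in the parameter range of Theorem~\ref{thm:sharp}. Closing that factor remains open. So does a general criterion for convergence that is not uniform in the initial time, which must involve the weights as well as the graphs.

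\end{document}
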